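# Sharp Zero-Flow Criteria: Identifying Times and a Half-Derivative Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended zero-flow criterion states that two distributions with finite means coincide exactly when their flow-matching fluxes cancel at all mirrored times. Its quantitative form bounds the squared 1-Wasserstein distance by the Zero-Flow Discrepancy (ZFD). We strengthen both statements under the same moment assumption. A set of times in $[0,1/2]$ is identifying if and only if its infimum is zero, and every initial window of times gives dimension-free Wasserstein control. Our main result shows that ZFD is half a derivative stronger than the Wasserstein distance. For every reference distribution other than a point mass, and uniformly over all alternatives, $\sqrt{\mathrm{ZFD}}$ controls the Hölder integral probability metric of every order $\alpha\in(1/2,1)$. This follows from a multiscale transport inequality whose weight is optimal. We obtain the exact worst-case rate at every Hölder order, including a necessary logarithm at $\alpha=1/2$, and we determine how the threshold moves when time is reweighted.

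## 1 Introduction

A discrepancy used for two-sample testing should vanish only when the two distributions agree, and its size should indicate which differences a test can detect. For discrepancies built from flow matching (Lipman et al., 2023; Liu et al., 2022), both properties depend on the interpolation times that are examined.

Wang et al. (2026a) introduced the zero-flow criterion, which examines only the midpoint velocity. It identifies equality when both characteristic functions are zero-free (see Wang et al., 2026b, Proposition 2.1). Shlenskii et al. (2026) prove midpoint identification for two sub-exponential laws, and definiteness of a time-integrated divergence under finite second moments. Wang et al. (2026b) reach all laws with finite means by requiring flux cancellation at every time, and they prove $W_1^2\le\mathrm{ZFD}$. English et al. (2026) compare mirrored marginals instead of fluxes. They observe that agreement along times tending to zero forces equality, and they derive minimax rates for a Jensen–Shannon statistic with added noise.

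To our knowledge, the Wasserstein bound is the strongest general lower bound available for ZFD. It can be far from the truth. If a Gaussian density is modulated at frequency $\lambda$, it gives $\mathrm{ZFD}\gtrsim\lambda^{-2}$, whereas the correct order is $\lambda^{-1}$. We show that this gain requires no density, smoothness or tail condition beyond a finite mean. The paper contains three results.

- We characterize the sets of times on which flux cancellation identifies equality. We also show that any single time suffices under a condition on just one of the two laws (Theorem 3.1).
- We prove Wasserstein control from an arbitrarily short initial window, with an explicit constant independent of the laws and the dimension (Theorem 3.2).
- We prove a multiscale transport inequality that gains half a derivative over $W_1$ (Theorem 4.1). Its weight and the resulting Hölder rates are optimal (Corollary 4.1 and Proposition 4.1).

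## 2 Background

**Flow matching and flux.** Let $\mathcal P_1(\mathbb R^d)$ be the set of probability measures with finite first moment. Throughout, $p,q\in\mathcal P_1(\mathbb R^d)$, and $X\sim p$ and $Y\sim q$ are independent. Put $Z_t=(1-t)X+tY$, $p_t=\operatorname{Law}(Z_t)$ and $\widetilde p_t=(p_t+p_{1-t})/2$. The flux and its residual are the finite vector measures
$$
\mathbf J_t(A)=\mathbb E\big[(Y-X)\mathbf 1_{\{Z_t\in A\}}\big],\qquad \mathbf R_t=\mathbf J_t+\mathbf J_{1-t}.
$$

**Zero-Flow Discrepancy.** Define $\mathbf g$ by $d\mathbf R_t=2\mathbf g(\cdot,t)\,d\widetilde p_t$, and set
$$
H(t)=\int\|\mathbf g(z,t)\|^2\,d\widetilde p_t(z),\qquad \mathrm{ZFD}(p,q)=2\int_0^{1/2}H(t)\,dt .
$$

**Proposition 2.1** (Wang et al., 2026b). *For $p,q\in\mathcal P_1(\mathbb R^d)$, one has $p=q$ exactly when $\mathbf R_t=0$ for all $t\in[0,1]$. Moreover, $W_1^2(p,q)\le\mathrm{ZFD}(p,q)$.*

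Since $\mathbf R_t=\mathbf R_{1-t}$, it is enough to consider residuals at times in $[0,1/2]$.

**Transport distances.** Write $\Delta(f)=\int f\,d(p-q)$ and $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. Let $\mathcal F_r$ be the class of functions with $\sup f-\inf f\le1$ and $\operatorname{Lip}(f)\le1/r$. Kantorovich–Rubinstein duality (Villani, 2009, Ch. 5) gives $W_1(p,q)=\sup_{\operatorname{Lip}(f)\le1}\Delta(f)$ and
$$
N_{p,q}(r):=\inf_{\pi}\int\min\Big\{1,\frac{\|x-y\|}{r}\Big\}\,d\pi(x,y)=\sup_{f\in\mathcal F_r}\Delta(f),
$$
where $\pi$ ranges over couplings of $p$ and $q$. Thus $N(r)=N_{p,q}(r)$ measures the mismatch visible at resolution $r$. It is nonincreasing and at most $\min\{1,W_1/r\}$. For $0<\alpha<1$, the Hölder metric is
$$
d_\alpha(p,q)=\sup\{\Delta(f):|f(x)-f(y)|\le\|x-y\|^\alpha\text{ for all }x,y\}.
$$
Jensen's inequality and Proposition 2.1 give $d_\alpha\le W_1^\alpha\le\mathrm{ZFD}^{\alpha/2}$.

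## 3 From All Times to Endpoint Times

### 3.1 Identifying Times

Call a nonempty set $T\subset[0,1/2]$ *identifying* if, for all $p,q\in\mathcal P_1(\mathbb R^d)$, the condition $\mathbf R_t=0$ for every $t\in T$ implies $p=q$. Let $\varphi_p$ denote the characteristic function of $p$.

**Theorem 3.1** (Sharp zero-flow criterion).

1. *$T$ is identifying if and only if $\inf T=0$.*
2. *For all $\tau\in(0,1/2]$ and $\epsilon>0$, there are $p,q$ with strictly positive Schwartz densities such that $\mathrm{TV}(p,q)\ge1-\epsilon$ and $\mathbf R_t=0$ for all $t\in[\tau,1/2]$.*
3. *Suppose that $\varphi_p$ has no zeros, or that $p$ has moments of all orders and is determined by them. Then, for any $q\in\mathcal P_1(\mathbb R^d)$ and any single $t\in[0,1/2]$, $\mathbf R_t=0$ implies $p=q$.*

Appendix A.2 contains the proof. Sufficiency in part 1 is the flux counterpart of the observation of English et al. (2026). Part 2 builds on the classical fact that distinct characteristic functions can agree on a large interval (Feller, 1971, Ch. XV). Part 3 contains both earlier midpoint results, since sub-exponential laws are determined by their moments.

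**Remark 1** (Time sampling). For a probability measure $\nu$ on $[0,1/2]$, it follows that $\int H\,d\nu$ is a definite discrepancy exactly when $0\in\operatorname{supp}\nu$. Removing any neighbourhood of the endpoint destroys definiteness.

### 3.2 Wasserstein Control from a Short Window

Theorem 3.1 suggests concentrating the time average near zero.

**Definition 3.1** (Windowed ZFD). For $\beta>0$ and $0<\delta\le1/2$, let
$$
\mathrm{ZFD}_{\beta,\delta}(p,q)=\frac{\beta}{\delta^\beta}\int_0^\delta H(t)\,t^{\beta-1}\,dt .
$$
The original discrepancy is $\mathrm{ZFD}_{1,1/2}$.

**Theorem 3.2** (Windowed Wasserstein control). *For $0<\beta<2$, $0<\delta\le1/2$ and all $p,q\in\mathcal P_1(\mathbb R^d)$,*
$$
W_1(p,q)\le\frac{2}{\delta^2}\int_0^\delta\|\mathbf R_t\|_{\rm TV}\,dt,
\qquad
W_1^2(p,q)\le\frac{16}{\beta(2-\beta)\delta^2}\,\mathrm{ZFD}_{\beta,\delta}(p,q).
$$

See Appendix A.3 for the proof. The argument for Proposition 2.1 integrates up to $t=1/2$, where $p_t-p_{1-t}$ vanishes. A shorter window leaves a boundary term. We control it by interpolating twice, with two different pairs of times, chosen so that exchanging two independent samples cancels part of that term.

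## 4 From Wasserstein to Multiscale Control

### 4.1 A Multiscale Transport Inequality

**Definition 4.1** (Multiscale distance). For $0<\beta<2$, let
$$
\mathcal M_\beta(p,q)=\Big(\int_0^\infty N_{p,q}(r)^2\,r^{\beta-1}\,dr\Big)^{1/2}.
$$

This is a finite metric on $\mathcal P_1(\mathbb R^d)$, because each $N_{\cdot,\cdot}(r)$ is a metric bounded by $\min\{1,W_1/r\}$. A mismatch of order one at a small resolution $r$ forces $\mathcal M_1^2\gtrsim r$, but only $W_1^2\gtrsim r^2$.

**Theorem 4.1** (Multiscale control). *Let $0<\beta<2$, $0<\delta\le1/2$ and $p\in\mathcal P_1(\mathbb R^d)$. There is a finite constant $C=C(p,\beta,\delta)$ such that*
$$
W_1^2(p,q)+\mathcal M_\beta^2(p,q)\le C\,\mathrm{ZFD}_{\beta,\delta}(p,q)\qquad\text{for all }q\in\mathcal P_1(\mathbb R^d) \tag{1}
$$
*if and only if $p$ is not a point mass.*

*Suppose further that, for some $\sigma>0$,*
$$
\mathrm{TV}\big(\operatorname{Law}(X),\operatorname{Law}(X+v)\big)\le\|v\|/\sigma\qquad\text{for all }v\in\mathbb R^d. \tag{2}
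$$
*Then $\sigma^{2-\beta}\mathcal M_\beta^2\le C(\beta,\delta)\,\mathrm{ZFD}_{\beta,\delta}$, with a constant independent of $p$, $q$ and $d$. For the original discrepancy,*
$$
\sigma\int_0^\infty N_{p,q}(r)^2\,dr\le200\,\mathrm{ZFD}(p,q). \tag{3}
$$

The proof occupies Appendices A.4 and A.5. A small residual up to time $t$ makes $p-q$ almost invariant under the random map $x\mapsto(1-t)x+tX$. Iterating this map smooths at a scale proportional to $t$, which yields a contracting relation between the values of $N$ at different scales. No smoothing occurs in directions normal to the affine hull of the support of $p$. For those directions, we use non-gradient test fields to bound the mass of $q$ away from the hull.

**Remark 2** (The constant). Dependence on $p$ in (1) cannot be avoided, since the discrepancy has degree $2$ under dilations while $\mathcal M_\beta^2$ has degree $\beta$. Condition (2) holds for any law convolved with $\mathcal N(0,\sigma^2I_d)$.

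### 4.2 Hölder Control

**Corollary 4.1** (Half-derivative gain). *Let $p$ not be a point mass, and let $0<\alpha<1$, $0<\beta<2$ and $0<\delta\le1/2$. There is $C=C(p,\alpha,\beta,\delta)$ such that every $q\in\mathcal P_1(\mathbb R^d)$ with $\varepsilon:=\mathrm{ZFD}_{\beta,\delta}(p,q)\in(0,1]$ satisfies*
$$
d_\alpha(p,q)\le C\begin{cases}
\sqrt\varepsilon,&\alpha>\beta/2,\\
\sqrt{\varepsilon\log(e/\varepsilon)},&\alpha=\beta/2,\\
\varepsilon^{\alpha/\beta},&\alpha<\beta/2.
\end{cases}
$$
*The first bound holds without any restriction on $\varepsilon$.*

This is proved in Appendix A.6. For the original ZFD, the exponent $\alpha/2$ from Proposition 2.1 improves to $\min\{\alpha,1/2\}$, up to the logarithm at $\alpha=1/2$. Taking $\beta<1$ places more weight near the endpoint and extends square-root control to rougher test functions.

**Remark 3** (Testing). Suppose $\|Y-X\|\le L$ almost surely. In the test of Wang et al. (2026b), the score of the population witness $\mathbf g$ has mean $\mathrm{ZFD}$ and second moment at most $L^2\,\mathrm{ZFD}$. Its squared signal-to-noise ratio is therefore at least $\mathrm{ZFD}/L^2$. For $p$ not a point mass, (1) bounds this below by $c(p)\,rN(r)^2/L^2$ for every $r$. The Wasserstein bound gives $r^2N(r)^2/L^2$.

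### 4.3 Optimality

**Proposition 4.1** (Sharpness). *Let $p=\mathcal N(0,I_d)$ and $0<\delta\le1/2$.*

1. *Let $0<\beta<2$. A positive Borel measure $w$ on $(0,1]$ satisfies $\int N_{p,q}^2\,dw\le C\,\mathrm{ZFD}_{\beta,\delta}(p,q)$ for some $C$ and all $q$ if and only if $\sup_{0<r\le1}r^{-\beta}w((0,r])<\infty$.*
2. *Each bound in Corollary 4.1 is attained, up to a constant factor, along a sequence of laws $q\ne p$ with $\varepsilon\to0$.*
3. *If $\beta>2$, the ratio $W_1^2(p,q)/\mathrm{ZFD}_{\beta,\delta}(p,q)$ is unbounded over $q\neq p$.*

Appendix A.7 gives the examples, which are lacunary modulations of the Gaussian density.

## 5 Conclusion

The identifying power of the zero-flow criterion comes from times near the endpoint. The same times make ZFD half a derivative stronger than $W_1$, and this gain is the largest possible in general. We do not know the best dependence on $\delta$ in Theorem 3.2; for the full uniform window, Proposition 2.1 has the smaller constant. The borderline weight $\beta=2$ also remains open. All our bounds concern population quantities, and combining them with the estimation error of a learned witness is a natural next step.

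## References

- J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.
- E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.
- D. Shlenskii, N. Gushchin, L. Novitskiy, D. V. Dylov and A. Korotin. Midpoint generative models. arXiv:2605.29920, 2026.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow encoders. ICML, 2026a. arXiv:2602.00797.
- Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026b.

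# Appendix

## A Proofs

### A.1 An Operator Form of the Residual

Write $W_1=W_1(p,q)$, and set
$$
\rho(t)=\|\mathbf R_t\|_{\rm TV},\qquad\Lambda(t)=\int_0^t\rho(s)\,ds,\qquad\mathcal E^2=\int_0^\delta\rho(t)^2t^{\beta-1}\,dt .
$$
By dominated convergence, $\mathbf R_t$ and $\widetilde p_t$ are weakly continuous in $t$. With suprema over continuous compactly supported fields $\phi$, we have
$$
\rho(t)=\sup_{\|\phi\|_\infty\le1}\int\phi\cdot d\mathbf R_t,\qquad H(t)=\sup_\phi\Big(\int\phi\cdot d\mathbf R_t-\int\|\phi\|^2d\widetilde p_t\Big).
$$
Both functions are therefore lower semicontinuous, and in particular measurable. Cauchy–Schwarz gives $\rho^2\le4H$ and, for $0<\beta<2$,
$$
\Lambda(\delta)^2\le\frac{\delta^{2-\beta}}{2-\beta}\,\mathcal E^2,\qquad\mathcal E^2\le\frac{4\delta^\beta}{\beta}\,\mathrm{ZFD}_{\beta,\delta}. \tag{4}
$$

Define
$$
P_tf(x)=\mathbb Ef((1-t)x+tX),\qquad A_t=P_t-P_{1-t}.
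$$
Then $\operatorname{Lip}(P_tf)\le(1-t)\operatorname{Lip}(f)$, so $\operatorname{Lip}(A_tf)\le\operatorname{Lip}(f)$. Also, $P_t$ maps each $\mathcal F_r$ into itself.

The next lemma combines the continuity-equation argument of Wang et al. (2026b) with an expression for $p_t-p_{1-t}$ that is linear in $p-q$. A version of this expression, based on the pooled law, appears in English et al. (2026).

**Lemma A.1.** *For Lipschitz $f$ and $t\in[0,1/2]$,*
$$
|\Delta(f)-\Delta(A_tf)|\le\operatorname{Lip}(f)\,\Lambda(t),\qquad|\Delta(f)-\Delta(P_tf)|\le\operatorname{Lip}(f)\,\big(\Lambda(t)+tW_1\big).
$$

*Proof.* Exchanging two independent copies of $X$ shows that $\int A_tf\,dp=0$. Hence
$$
\Delta(A_tf)=-\int A_tf\,dq=\mathbb Ef(Z_t)-\mathbb Ef(Z_{1-t}).
$$
The right side equals $\Delta(f)$ at $t=0$. If $f$ is also $C^1$, its derivative is $\int\nabla f\cdot d\mathbf R_t$, which gives the first inequality. Mollification extends it to all Lipschitz $f$. The second inequality follows from the first and $|\Delta(P_{1-t}f)|\le t\operatorname{Lip}(f)W_1$. ∎

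### A.2 Proof of Theorem 3.1

*Part 1.* If $\inf T=0$ and $\mathbf R_t=0$ on $T$, weak continuity gives $\mathbf R_0=0$. With $m_p,m_q$ denoting the means,
$$
\mathbf R_0(dx)=(m_q-x)\,p(dx)+(x-m_p)\,q(dx).
$$
Its total mass is $2(m_q-m_p)$, so $m_p=m_q=:m$ and $(x-m)(q-p)(dx)=0$. Thus $p$ and $q$ agree off $\{m\}$. Both have mass one, so $p=q$. Necessity follows from part 2.

*Part 2.* By independence, the Fourier transform of the flux satisfies
$$
i\,\widehat{\mathbf J}_t(\omega)=\varphi_p((1-t)\omega)\,(\nabla\varphi_q)(t\omega)-\varphi_q(t\omega)\,(\nabla\varphi_p)((1-t)\omega). \tag{5}
$$
Take a nonzero smooth $\chi$ supported in the ball of radius $1/2$ about the origin, and let $u$ be the density proportional to $|\widehat\chi|^2$. This density is Schwartz and real analytic, hence positive almost everywhere. Therefore $p=u*u$ is a strictly positive Schwartz density, and $\varphi_p$ vanishes outside the unit ball.

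Let $F_n(s)=\sum_{|k|<n}(1-|k|/n)e^{iks}\ge0$ be the Fejér kernel. Put $F=(1-1/n)F_n+1/n=\sum_kc_ke^{iks}$, so that $F>0$ and $c_0=1$. Fix $\lambda>1+1/\tau$ and set $q(x)=F(\lambda x_1)p(x)$. Then
$$
\varphi_q(\omega)=\sum_kc_k\,\varphi_p(\omega+k\lambda e_1)=\varphi_p(\omega)\qquad\text{for }\|\omega\|<\lambda-1 .
$$
In particular, $q$ is a positive Schwartz probability density.

Let $t\le1-\tau$. For $\|\omega\|>1/\tau$, expression (5) vanishes whatever the second law is. For $\|\omega\|\le1/\tau$, it is unchanged when $q$ is replaced by $p$. Hence $\mathbf J_t$ is the same for the pairs $(p,q)$ and $(p,p)$. If $t\in[\tau,1/2]$, this applies to both $t$ and $1-t$, so $\mathbf R_t=0$.

Finally, under $p$ the variable $\lambda x_1$ is uniform modulo $2\pi$, because $\varphi_p(k\lambda e_1)=0$ for all integers $k\ne0$. Thus $\mathrm{TV}(p,q)=1-\frac1{2\pi}\int_0^{2\pi}\min\{1,F\}\,ds$. This tends to $1$ as $n\to\infty$, since $F\to0$ pointwise on $(0,2\pi)$.

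*Part 3.* By part 1, we may assume $t>0$. Put $a=t/(1-t)\in(0,1]$. Fix a unit vector $\theta$ and $S>0$ such that $f(s)=\varphi_p(s\theta)$ has no zero on $[0,S]$. On this interval, let
$$
k(s)=\varphi_q(s\theta)/f(s),\qquad \ell=f'/f .
$$
Both $k'$ and $\ell$ are continuous. Take the $\theta$-component of $\widehat{\mathbf R}_t(s\theta/(1-t))=0$, use (5), and divide by $f(s)f(as)$. This gives
$$
k'(s)+k'(as)=-\big(k(s)-k(as)\big)\big(\ell(s)-\ell(as)\big).
$$
If $a=1$, then $k'\equiv0$. If $a<1$, then $k'(0)=0$ and
$$
|k'(s)|\le|k'(as)|+2\|\ell\|_\infty\int_{as}^s|k'| .
$$
Iterating yields $|k'(s)|\le2\|\ell\|_\infty\int_0^s|k'|$, so $k'\equiv0$ by Grönwall's inequality. In both cases $k\equiv1$.

Thus $\varphi_q=\varphi_p$ on every segment from the origin on which $\varphi_p$ has no zero. This settles the zero-free case. In general it gives equality near the origin. If $p$ has all moments, then $\varphi_q$ is smooth near the origin. Hence $q$ has all moments, and they equal those of $p$. Determinacy gives $q=p$. ∎

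### A.3 Proof of Theorem 3.2

For independent $X_1,X_2\sim p$,
$$
P_aP_bf(x)=\mathbb Ef\big((1-a)(1-b)x+a(1-b)X_1+bX_2\big).
$$
Set $t=\delta(1-\delta)$ and $s=\delta^2/(1-t)$. Both lie in $(0,\delta]$. The coefficients of $(x,X_1,X_2)$ are
$$
\big(\delta^2,\ \delta(1-\delta),\ 1-\delta\big)\ \text{ for }P_{1-\delta}P_{1-\delta},\qquad\big(\delta^2,\ 1-\delta,\ \delta(1-\delta)\big)\ \text{ for }P_{1-s}P_t .
$$
Exchanging $X_1$ and $X_2$ shows that these two operators are equal.

Expand $Q=A_\delta A_\delta+A_sA_t$ into eight terms $\pm P_aP_b$. Their Lipschitz factors $(1-a)(1-b)$ sum to $2$. The terms $+P_{1-\delta}P_{1-\delta}$ and $-P_{1-s}P_t$ cancel, and each has factor $\delta^2$. Therefore $\operatorname{Lip}(Qf)\le(2-2\delta^2)\operatorname{Lip}(f)$.

For $1$-Lipschitz $f$, applying Lemma A.1 twice to each product gives
$$
2\Delta(f)\le\Delta(Qf)+4\Lambda(\delta)\le(2-2\delta^2)W_1+4\Lambda(\delta).
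$$
Taking the supremum over $f$ and using $W_1<\infty$ yields $W_1\le2\Lambda(\delta)/\delta^2$. The second claim follows from (4). ∎

### A.4 Smoothing and Mass off the Affine Hull

**Lemma A.2** (Smoothing). *Suppose $p$ is not concentrated on an affine hyperplane, and let $\eta\in(0,1)$. There are $n\ge1$, $\kappa>0$ and $t_0\in(0,\delta]$, depending only on $p,\eta,\delta$, such that for $0<t\le t_0$ and $f\in\mathcal F_{\kappa t}$,*
$$
|P_t^nf(x)-P_t^nf(y)|\le\eta\qquad\text{whenever }\|x-y\|\le\kappa t/\eta .
$$
*Under (2), one may take $n=1$, $\kappa=\eta^2\sigma$ and $t_0=\delta$.*

*Proof.* Let $X_0,\dots,X_{n-1}$ be i.i.d. with law $p$, and put $\Sigma_t=\sum_{k<n}(1-t)^kX_k$. Then $P_t^nf(x)=\mathbb Ef((1-t)^nx+t\Sigma_t)$, so
$$
P_t^nf(x)-P_t^nf(y)=\mathbb Eu(\Sigma_t+v)-\mathbb Eu(\Sigma_t). \tag{6}
$$
Here $u(z)=f((1-t)^ny+tz)$ belongs to $\mathcal F_\kappa$, and $v=(1-t)^n(x-y)/t$ has norm at most $\kappa/\eta$. Under (2) with $n=1$, the absolute value of (6) is at most $\kappa/(\eta\sigma)$. This proves the last assertion.

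In general, choose a ball $B$ whose interior contains $d+1$ affinely independent points of the support of $p$. Then $p(\cdot\mid B)$ has a nonsingular covariance $\Gamma$. Choose $\vartheta>0$ such that
$$
\mathrm{TV}\big(\mathcal N(0,\Gamma),\mathcal N(w,\Gamma)\big)\le\eta/6\qquad\text{for }\|w\|\le\vartheta/\eta .
$$
Let $U_m$ be the centered sum of $m$ independent draws from $p(\cdot\mid B)$, divided by $\sqrt m$. The central limit theorem and boundedness of second moments give convergence to $\mathcal N(0,\Gamma)$ in $W_1$. Fix $m$ for which this distance is at most $\vartheta\eta/12$, and put $\kappa=\vartheta\sqrt m$.

For every $z_0$, the function $z\mapsto u(z_0+\sqrt m\,z)$ belongs to $\mathcal F_\vartheta$. Comparing with the Gaussian gives
$$
\big|\mathbb Eu(z_0+\sqrt m\,U_m+v)-\mathbb Eu(z_0+\sqrt m\,U_m)\big|\le\frac\eta6+2\cdot\frac\eta{12}=\frac\eta3 . \tag{7}
$$
Choose $n$ so that, with probability at least $1-\eta/6$, at least $m$ of the $X_k$ lie in $B$. On that event, condition on the set of indices with $X_k\in B$, and on all variables except the first $m$ in this set. The remaining variables are i.i.d. with law $p(\cdot\mid B)$, so (7) applies. It follows that
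$$
|\mathbb Eu(\Sigma_0+v)-\mathbb Eu(\Sigma_0)|\le\eta/3+\eta/6=\eta/2 .
$$
Since $\mathbb E\|\Sigma_t-\Sigma_0\|\le n^2t\,\mathbb E\|X\|$, the absolute value of (6) is at most $\eta/2+2n^2t\,\mathbb E\|X\|/\kappa$. A sufficiently small $t_0$ makes this at most $\eta$. ∎

**Lemma A.3** (Mass off the affine hull). *Suppose $p$ is not a point mass. Let $V$ be the affine hull of its support, and let $D=\operatorname{dist}(Y,V)$. For each $\gamma\in(0,1)$ there is $C=C(p,\gamma,\delta)$ such that*
$$
\mathbb P(D>r)\le C\,\Lambda(\delta)\,r^{-\gamma},\qquad0<r\le1 .
$$

*Proof.* Translate both laws so that $\mathbb EX=0$. Then $V$ is a nonzero linear subspace. Fix a unit vector $\theta\in V$, and set
$$
\xi=\langle\theta,X\rangle,\qquad\zeta=\langle\theta,Y\rangle,\qquad\mu=\mathbb E|\xi|>0,\qquad m(r)=\mathbb E[1+|\zeta|;\,D>r].
$$
Write $L=\Lambda(\delta)$. For $0<a\le\delta$, the interval $[a/2,a]$ contains a time $t$ with $\rho(t)\le2L/a$. We call such a time *good* for $a$.

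For Borel $u:\mathbb R\to[-1,1]$, define
$$
G_{t,u}(y)=\mathbb E\big[(y-\xi)\,u((1-t)y+t\xi)\big].
$$
Test $\mathbf R_t$ against the field $z\mapsto u(\langle\theta,z\rangle)\,\mathbf 1\{\operatorname{dist}(z,V)>(1-t)r\}\,\theta$. Since $\operatorname{dist}(Z_s,V)=sD$, for $0<t\le1/2$ we obtain
$$
\mathbb E[G_{t,u}(\zeta);\,D>r]+\mathbb E\big[G_{1-t,u}(\zeta);\,D>r(1-t)/t\big]\le\rho(t). \tag{8}
$$
As $|G_{1-t,u}(y)|\le(1+\mu)(1+|y|)$, this implies
$$
\mathbb E[G_{t,u}(\zeta);\,D>r]\le\rho(t)+(1+\mu)\,m\big(r/(2t)\big). \tag{9}
$$

*Step 1: $m(1)\le CL$.* If $z=(1-s)y+s\xi$ with $s<1$, then $y-\xi=(z-\xi)/(1-s)$. Hence
$$
(y-\xi)\operatorname{sign}(z)\ge\frac{|z|-|\xi|}{1-s}\ge|y|-\frac{2|\xi|}{1-s}.
$$
Let $t$ be good for $\delta$. Then $G_{s,\operatorname{sign}}(y)\ge|y|-4\mu/\delta$ for $s\in\{t,1-t\}$. Inequality (8) with $r=1$ gives
$$
\mathbb E[|\zeta|;\,D>1]\le\frac{2L}\delta+\frac{8\mu}\delta\,\mathbb P(D>1).
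$$
The function $\operatorname{dist}(\cdot,V)$ is $1$-Lipschitz and vanishes $p$-almost everywhere. By Theorem 3.2,
$$
\mathbb P(D>1)\le\mathbb ED\le W_1\le2L/\delta^2 . \tag{10}
$$
These two bounds prove the step.

*Step 2: a positive combination of test functions.* Let $c(y)=\max\{-1,\min\{1,y\}\}$, so that $yc(y)=\min\{y^2,|y|\}$. Put $c_0=\mathbb E[\xi c(\xi)]>0$. Choose $a\in(0,\delta]$ with
$$
(1+\mu)(2a)^\gamma\le c_0/16 .
$$
For $t\in[a/2,a]$ and $u_t(z)=-c(z/t)$, the bounds $|c|\le1$ and $\operatorname{Lip}(c)=1$ give
$$
G_{t,u_t}(y)=\mathbb E\big[(\xi-y)\,c(\xi+(1-t)y/t)\big]\ge c_0-(1+2\mu/a)|y| .
$$
Let $B=1+2\mu/a+c_0/2$ and $K=\max\{B,B^2/(2c_0)\}$. Then $c_0/2+Kyc(y)\ge B|y|$ for all $y$, and therefore
$$
G_{t,u_t}(y)+Kyc(y)\ge\tfrac{c_0}2(1+|y|).
$$

Next, $|c((1-s)y+s\xi)-c(y)|\le s+\min\{2,s|\xi|\}$. Together with $\mathbb E\xi=0$, this gives
$$
|G_{s,c}(y)-yc(y)|\le\epsilon(s)(1+|y|),\qquad\epsilon(s):=\mathbb E\big[(1+|\xi|)(s+\min\{2,s|\xi|\})\big].
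$$
By dominated convergence, $\epsilon(s)\downarrow0$ as $s\downarrow0$. Choose $b\in(0,\delta]$ with
$$
K\epsilon(b)\le c_0/4,\qquad(1+\mu)K(2b)^\gamma\le c_0/16 .
$$
The numbers $a,K,b$ do not depend on $q$. For all $t\in[a/2,a]$, $s\in[b/2,b]$ and $y\in\mathbb R$,
$$
G_{t,u_t}(y)+KG_{s,c}(y)\ge\tfrac{c_0}4(1+|y|). \tag{11}
$$

*Step 3: absorption.* Take $t$ good for $a$ and $s$ good for $b$. Since $m$ is nonincreasing, (9) and (11) give
$$
\tfrac{c_0}4\,m(r)\le CL+(1+\mu)\big[m(r/(2a))+K\,m(r/(2b))\big].
$$
Let $M=\sup_{0<r\le1}r^\gamma m(r)$, which is finite because $\mathbb E|\zeta|<\infty$. For every $r'>0$, we have $m(r')\le M(r')^{-\gamma}+m(1)$. Multiply the last display by $r^\gamma$ and take the supremum over $r\le1$. Step 1 and the choices of $a$ and $b$ give $\frac{c_0}4M\le CL+\frac{c_0}8M$. Hence $M\le CL$, and the claim follows from $\mathbb P(D>r)\le m(r)$. ∎

### A.5 Proof of Theorem 4.1

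For functions on $(0,\infty)$, write $\|u\|_\beta^2=\int_0^\infty u(t)^2t^{\beta-1}dt$. Then $\|u(c\,\cdot)\|_\beta=c^{-\beta/2}\|u\|_\beta$ and $\|N\|_\beta=\mathcal M_\beta<\infty$.

In this proof we set $\rho=0$ beyond $\delta$, so that $\|\rho\|_\beta=\mathcal E$ and $\Lambda$ is constant beyond $\delta$. Since $\Lambda(t)/t=\int_0^1\rho(st)\,ds$, Minkowski's inequality gives Hardy's inequality in the form
$$
\|\Lambda(t)/t\|_\beta\le\frac{2}{2-\beta}\,\mathcal E . \tag{12}
$$

*Step 1: full affine hull.* Suppose $p$ is not concentrated on an affine hyperplane. Choose $\eta=\eta(\beta)\in(0,1)$ with
$$
\eta^{\beta/2}+2\eta^{1-\beta/2}\le1/2,
$$
and take $n,\kappa,t_0$ from Lemma A.2. Let $0<t\le t_0$, $r=\kappa t$, $f\in\mathcal F_r$ and $F=P_t^nf\in\mathcal F_r$. Applying Lemma A.1 $n$ times gives
$$
|\Delta(f)-\Delta(F)|\le n\big(\Lambda(t)+tW_1\big)/r .
$$

Define $F_1(x)=\inf_y\{F(y)+\eta\|x-y\|/r\}$. This function is $(\eta/r)$-Lipschitz with values in $[\inf F,\sup F]$, so $F_1\in\mathcal F_{r/\eta}$. If $\|x-y\|\le r/\eta$, the expression in braces is at least $F(x)-\eta$ by Lemma A.2. Otherwise it is at least $F(y)+1\ge F(x)$. Thus $0\le F-F_1\le\eta$. Since $\operatorname{Lip}(F-F_1)\le2/r$, we obtain $(F-F_1)/(2\eta)\in\mathcal F_{\eta r}$.

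It follows that $\Delta(F)\le N(r/\eta)+2\eta N(\eta r)$. Take the supremum over $f$, and use $N(\kappa t)\le W_1/(\kappa t)$ when $t>t_0$. For all $t>0$, this gives
$$
N(\kappa t)\le N(\kappa t/\eta)+2\eta N(\eta\kappa t)+\frac{b(t)}\kappa,\qquad
b(t)=\begin{cases}n\big(\Lambda(t)/t+W_1\big),&t\le t_0,\\ W_1/t,&t>t_0.\end{cases}
$$
Taking norms and absorbing the first two terms on the right yields
$$
\kappa^{1-\beta/2}\mathcal M_\beta\le2\|b\|_\beta\le C(n,t_0,\beta,\delta)\,\mathcal E . \tag{13}
$$
The last inequality uses (12), the restriction $0<\beta<2$, and the bound $W_1\le C(\beta,\delta)\mathcal E$ from Theorem 3.2 and (4).

Under (2), we have $n=1$, $t_0=\delta$ and $\kappa=\eta^2\sigma$. Then (13) and (4) give the dimension-free assertion.

*Step 2: general $p$ other than a point mass.* Translate so that the affine hull $V$ is a linear subspace. Let $\Pi$ be the orthogonal projection onto $V$, and put $\bar q=\operatorname{Law}(\Pi Y)$. The residual $\bar{\mathbf R}_t$ of the pair $(p,\bar q)$ satisfies
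$$
\int\phi\cdot d\bar{\mathbf R}_t=\int(\phi\circ\Pi)\cdot d\mathbf R_t
$$
for bounded Borel $\phi:V\to V$. Hence $\|\bar{\mathbf R}_t\|_{\rm TV}\le\|\mathbf R_t\|_{\rm TV}$. Step 1, applied in $V$, gives $\mathcal M_\beta(p,\bar q)\le C\mathcal E$.

The coupling $(\Pi Y,Y)$ gives
$$
N_{\bar q,q}(r)\le\mathbb E\min\{1,D/r\}=\frac1r\int_0^r\mathbb P(D>s)\,ds .
$$
For $r\le1$, this is at most $C\Lambda(\delta)r^{-\beta/4}$ by Lemma A.3 with $\gamma=\beta/4$. For $r\ge1$, it is at most $C\Lambda(\delta)/r$ by (10). Therefore $\mathcal M_\beta(\bar q,q)\le C\Lambda(\delta)$. The triangle inequality, (4) and Theorem 3.2 now prove (1).

*Step 3: point masses.* If $X=x$ and $Y=x+v$ almost surely, then $\mathbf g=v$ and $\mathrm{ZFD}_{\beta,\delta}=\|v\|^2$. On the other hand, $N=1$ on $(0,\|v\|]$, so $\mathcal M_\beta^2\ge\|v\|^\beta/\beta$. Letting $v\to0$ rules out (1).

*Step 4: the constant in (3).* Let $\beta=1$ and $\delta=1/2$, and assume (2). If $f$ has oscillation at most one, then $P_tf\in\mathcal F_{\sigma t}$. With $b$ as above for $n=1$ and $t_0=1/2$, Lemma A.1 therefore gives
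$$
N(\sigma t/4)\le N(\sigma t)+4b(t)/\sigma\qquad(t>0).
$$
Taking norms yields $\sqrt\sigma\,\mathcal M_1\le4\|b\|_\beta$.

Since $A_{1/2}=0$, Lemma A.1 and (4) give $W_1\le\Lambda(1/2)\le\mathcal E/\sqrt2$. Hence $b(t)\le\Lambda(t)/t+W_1\mathbf 1_{\{t\le1/2\}}$, and (12) gives $\|b\|_\beta\le\frac52\mathcal E$. Thus $\sigma\mathcal M_1^2\le100\,\mathcal E^2\le200\,\mathrm{ZFD}$. ∎

### A.6 Proof of Corollary 4.1

We use the standard dyadic decomposition from real interpolation (Bergh and Löfström, 1976). Let $f$ have $\alpha$-Hölder constant at most one. For $j\ge0$, put $r_j=2^{-j}$ and
$$
f_j(x)=\inf_y\{f(y)+r_j^{\alpha-1}\|x-y\|\}.
$$
Since $s^\alpha\le r_j^\alpha+r_j^{\alpha-1}s$ for $s\ge0$, we have $0\le f-f_j\le r_j^\alpha$. Also $\operatorname{Lip}(f_j)\le r_j^{\alpha-1}$ and $f_{j-1}\le f_j$. Hence $(f_j-f_{j-1})/(2r_j^\alpha)\in\mathcal F_{r_j}$, and for every $J\ge0$,
$$
d_\alpha\le W_1+2\sum_{j=1}^Jr_j^\alpha N(r_j)+r_J^\alpha .
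$$
Monotonicity of $N$ gives $\sum_jr_j^\beta N(r_j)^2\le C\mathcal M_\beta^2$. By Cauchy–Schwarz and (1),
$$
d_\alpha\le C\sqrt\varepsilon\,\Big(\sum_{j=0}^Jr_j^{2\alpha-\beta}\Big)^{1/2}+r_J^\alpha .
$$
If $\alpha>\beta/2$, let $J\to\infty$. Otherwise take the least $J$ with $r_J\le\varepsilon^{1/\beta}$. The sum is then at most $C\log(e/\varepsilon)$ if $\alpha=\beta/2$, and at most $C\varepsilon^{2\alpha/\beta-1}$ if $\alpha<\beta/2$. ∎

### A.7 Proof of Proposition 4.1

Consider $q=(1+\psi)p$, where $\psi(x)=\sum_{j\ge0}a_j\sin(2^jx_1)$ is a finite sum with $a_j\ge0$ and $\sum_ja_j\le1/2$. Since $\psi$ is odd, $q$ is a probability measure, and $q\ge p/2$.

*An upper bound on the discrepancy.* Let $X,X'$ be independent standard Gaussian vectors. Fix $t\le1/2$, and let $(a,b)$ be either $(t,1-t)$ or $(1-t,t)$. Put
$$
v=a^2+b^2\in[1/2,1],\qquad Z=aX'+bX,\qquad U=bX'-aX .
$$
Then $Z$ and $U$ are independent with common law $\gamma_t=\mathcal N(0,vI_d)$. Moreover, $X'=(aZ+bU)/v$ and $X'-X=((a-b)Z+U)/v$. With the subscript $1$ denoting the first coordinate,
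$$
\mathbb E\big[(X'-X)e^{i\lambda X_1'}\mid Z=z\big]=\frac{(a-b)z+i\lambda b\,e_1}{v}\;e^{i\lambda az_1/v}\,e^{-\lambda^2b^2/(2v)} .
$$
Since $b\ge t$ and $se^{-s^2/4}\le1$ for $s\geq 0$, this vector has norm at most $2(1+\|z\|)e^{-\lambda^2t^2/4}$.

The residual is linear in $q$ and vanishes at $q=p$. Therefore
$$
\Big\|\frac{d\mathbf R_t}{d\gamma_t}(z)\Big\|\le4(1+\|z\|)\sum_ja_je^{-4^jt^2/4}.
$$
As $\widetilde p_t\ge\gamma_t/2$, we get $H(t)\le C_d\big(\sum_ja_je^{-4^jt^2/4}\big)^2$. Integrating gives, for every $\beta>0$,
$$
\mathrm{ZFD}_{\beta,\delta}\le C\sum_{j,k}a_ja_k2^{-\beta\max\{j,k\}}\le C\sum_ja_j^22^{-\beta j}. \tag{14}
$$
The last step uses $2^{-\beta\max\{j,k\}}=2^{-\beta j/2}\,2^{-\beta k/2}\,2^{-\beta|j-k|/2}$ and Cauchy–Schwarz.

*Lower bounds on the distances.* For $\lambda,\lambda'\ge1$,
$$
\int\sin(\lambda x_1)\sin(\lambda'x_1)\,dp=\tfrac12\big(e^{-(\lambda-\lambda')^2/2}-e^{-(\lambda+\lambda')^2/2}\big).
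$$
This is nonnegative, and it exceeds $1/3$ when $\lambda=\lambda'$. The Weierstrass function $\sum_{j\ge0}2^{-\alpha j}\sin(2^jx_1)$ is $\alpha$-Hölder, because $\sum_j2^{-\alpha j}\min\{2,2^js\}\le C_\alpha s^\alpha$. Testing against it gives
$$
d_\alpha(p,q)\ge c_\alpha\sum_ja_j2^{-\alpha j}. \tag{15}
$$
Let $q_J$ correspond to $a_J=1/2$ with all other coefficients zero. Testing against $\frac12\sin(2^Jx_1)$ and using (14), we find
$$
N_{p,q_J}(r)\ge\tfrac1{12}\quad\text{for }r\le2^{-J},\qquad\mathrm{ZFD}_{\beta,\delta}(p,q_J)\le C2^{-\beta J}. \tag{16}
$$

*Part 1.* By (16), the stated inequality forces $w((0,2^{-J}])\le C2^{-\beta J}$ for all $J\ge0$. This proves necessity. Conversely, suppose $w((0,r])\le Cr^\beta$. Each nonempty set $\{r\in(0,1]:N(r)^2>s\}$ is an interval with left endpoint $0$. Integrating its $w$-measure over $s$ gives $\int N^2dw\le C\beta\,\mathcal M_\beta^2$, and Theorem 4.1 applies.

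*Part 2.* We use (14) and (15) in each case.

- If $\alpha>\beta/2$, let $a_0\downarrow0$ with all other coefficients zero. Then $d_\alpha\ge ca_0\ge c'\sqrt\varepsilon$.
- If $\alpha<\beta/2$, take $q_J$. Then $d_\alpha\ge c2^{-\alpha J}\ge c'\varepsilon^{\alpha/\beta}$.
- If $\alpha=\beta/2$, take $a_j=\frac12(1-2^{-\alpha})2^{\alpha(j-J)}$ for $1\le j\le J$, and $a_j=0$ otherwise. Then $\varepsilon\le CJ2^{-2\alpha J}$ and $d_\alpha\ge cJ2^{-\alpha J}$. Since $\varepsilon\log(e/\varepsilon)$ is increasing on $(0,1]$, this gives $d_\alpha\ge c'\sqrt{\varepsilon\log(e/\varepsilon)}$ for large $J$.

*Part 3.* By (16), $W_1(p,q_J)\ge2^{-J}N_{p,q_J}(2^{-J})\ge2^{-J}/12$. The ratio is therefore at least $c\,2^{(\beta-2)J}$, which is unbounded when $\beta>2$. ∎

The laws $q_J$ also give the example in the introduction, with $\lambda=2^J$. By (1) and (16), $\mathrm{ZFD}(p,q_J)\asymp\lambda^{-1}$. For $1$-Lipschitz $f$ with $f(0)=0$, integration by parts gives
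$$
\Big|\int f(x)\sin(\lambda x_1)\,p(x)\,dx\Big|\le\frac1\lambda\int|\partial_1(fp)|\,dx\le\frac{C_d}{\lambda}.
$$
Together with the lower bound in part 3, this shows that $W_1^2(p,q_J)\asymp\lambda^{-2}$.
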